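# Sharp Smoothness Thresholds for Forward and Backward Inertia in a Tseng-Type Method for Split Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a Halpern–Tseng method for a common solution of a split common null point problem, a pseudomonotone variational inequality and a quasi-$\phi$-nonexpansive fixed point problem. The space is 2-uniformly convex and uniformly smooth, and the usual continuity and demiclosedness conditions are assumed. The inertial step is taken in the dual space, but the rule controlling it is measured in the original norm. We show that the validity of this rule depends on the direction of the step. With forward inertia, the iterates converge strongly to the generalized projection of the anchor if the space is $3/2$-uniformly smooth or is an $L_p$ space, $1<p\le2$. For each $p<3/2$ they can converge to another solution in a three-dimensional $p$-uniformly smooth space. With backward inertia and coefficients allowed to exceed one, a wrong limit occurs already in $\ell_p^2$, $1<p<2$. For anchoring weights $1/(n+1)$ and power-type tolerances, we find the exact exponent needed in each direction. We also prove that small constant forward inertia can be used without any rule precisely when the Lyapunov functional is symmetric up to a constant factor.

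**Keywords** Variational inequality, split common null point problem, inertial Tseng method, uniform smoothness, Banach spaces

**MSC(2010)** 47H05, 47H09, 47J25, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:E\to E^*$. We write $VI(C,F)$ for the set of $x^*\in C$ satisfying
$$\langle y-x^*,Fx^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$
For a monotone Lipschitz operator on a Hilbert space, Tseng [21] approximated such points by
$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=y_n-\lambda(Fy_n-Fx_n).\tag{1.2}$$
Shehu [19] studied this method in 2-uniformly convex Banach spaces.

Problem (1.1) is often coupled with the split common null point problem of Byrne et al. [4], treated in Banach spaces by Takahashi [20]:
$$\text{find }x^*\text{ with }0\in A_ix^*\text{ and }0\in B_iLx^*,\quad i=1,\dots,N.\tag{1.3}$$
Here $L$ is linear and $A_i,B_i$ are maximal monotone. Step sizes that avoid $\|L\|$ go back to López et al. [14].

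Following Polyak [18], such methods are commonly given an inertial step $u_n=x_n+\theta_n(x_n-x_{n-1})$. Alvarez and Attouch [2] and Maingé [15] controlled it by on-line conditions on $\theta_n$. When a Halpern step [8] with weights $\alpha_n$ is present, the customary rule is
$$|\theta_n|\le\theta,\qquad|\theta_n|\,\|x_n-x_{n-1}\|\le\rho_n,\qquad\rho_n/\alpha_n\to0.\tag{R}$$
In Hilbert space, (R) makes the inertial term a negligible error, whatever its sign. Small constant inertia is also admissible there without any rule [2, 9]. In Banach spaces, inertia has been handled by adding hybrid projection or retraction steps [5, 22].

Recently, Jude, Ugwunnadi and Ali [10] combined (1.1), (1.3) and a fixed point problem in a 2-uniformly convex and uniformly smooth space. Their method has an anchor $u$ and uses (R), with arbitrary $\theta>0$, for the step
$$u_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big),\tag{1.4}$$
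where $J$ is the duality mapping. In our sign convention their coefficients satisfy $\theta_n\le0$, so the step goes *backward*. We call $\theta_n\ge0$ *forward*. Their Theorem 3.1 asserts strong convergence to the generalized projection $\Pi_\Gamma u$ onto the solution set $\Gamma$.

Rule (R) measures $x_n-x_{n-1}$, whereas (1.4) moves along $Jx_n-Jx_{n-1}$. Uniform continuity of $J$ shows that the resulting error tends to zero, but not that it is $o(\alpha_n)$. This suggests two questions.

1. In which spaces does (R) select the limit $\Pi_\Gamma u$, and does the direction of the step matter?
2. In which spaces can the step be turned forward and the rule discarded?

Under Assumption A and Condition B of Section 3, we obtain the following answers.

* **Forward steps.** Rule (R) is valid in every $3/2$-uniformly smooth space. It is also valid whenever the Lyapunov functional is symmetric up to a constant, as in $L_p$ (Theorem 3.2). The exponent $3/2$ cannot be lowered (Theorem 3.3).
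* **Backward steps.** For $\theta<1$ no rule is needed (Theorem 3.1). For $\theta>1$, rule (R) can give a wrong limit in $\ell_p^2$ for every $1<p<2$ (Theorem 3.3). Thus [10, Theorem 3.1] does not hold as stated.
* **No rule.** Small constant forward inertia is admissible if and only if the Lyapunov functional is symmetric up to a constant (Theorem 3.4).

In the forward case the inertial error can be much larger than $\alpha_n$, so it cannot be treated as a perturbation. We show instead that (R) prevents the Lyapunov functional from rising by a fixed amount along a run of consecutive increases.

Several ingredients come from earlier work. The estimates for the non-inertial steps follow [10, 19, 20]. Examining the indices at which a Lyapunov sequence increases is an idea of Maingé [16]. Backward steps with $\theta\le1$ are mean value iterations, as in [6]. Approximate symmetry of Bregman distances is studied in [3, 11, 17], and its link with doubling properties of convex functions appears in [13]. Our three-dimensional space is obtained by Day's device of gluing norms along quadrants [7].

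## 2. Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth. Hence $J:E\to E^*$ is a homogeneous bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We write $a^+=\max\{a,0\}$. The letter $c$ denotes a positive constant, independent of $n$, which may change from line to line.

The Lyapunov functional is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Direct expansion gives
$$\phi(a,y)=\phi(a,x)+\phi(x,y)+2\langle a-x,Jx-Jy\rangle,\tag{2.1}$$
$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{2.2}$$
If $Jw=\sum_j\beta_jJz_j$ is a convex combination, then (2.1) yields
$$\phi(a,w)=\sum_j\beta_j\big(\phi(a,z_j)-\phi(w,z_j)\big).\tag{2.3}$$
If $Jv=Jx+\theta(Jx-Jy)$, two applications of (2.1) give
$$\phi(a,v)=(1+\theta)\phi(a,x)-\theta\phi(a,y)+\theta\phi(x,y)+\phi(x,v).\tag{2.4}$$

**Lemma 2.1** ([23, 25]). *There is $\tau>0$ such that*
$$\tau^{-1}\|x-y\|^2\le\phi(x,y)\le\tau\|Jx-Jy\|^2.\tag{2.5}$$
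*For $1<p\le2$, the space $E$ is $p$-uniformly smooth if and only if, for some $c$ and all $x,y$,*
$$\|Jx-Jy\|\le c\|x-y\|^{p-1}(\|x\|+\|y\|)^{2-p}.\tag{2.6}$$

The same $\tau$ serves on both sides of (2.5). Indeed, the right side of (2.2) is at most $\tau^{-1}\|x-y\|^2+\tau\|Jx-Jy\|^2$.

For a maximal monotone $A$ and $r>0$, the generalized resolvent is $\Psi=(J+rA)^{-1}J$ and the metric resolvent is $Q=(I+rJ^{-1}A)^{-1}$. The generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$.

**Lemma 2.2** ([1, 12]). *A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in C$. Moreover, $\phi(a,\Pi_Cx)\le\phi(a,x)$ for $a\in C$, and $\phi(a,\Psi x)+\phi(\Psi x,x)\le\phi(a,x)$ for $a\in A^{-1}0$.*

**Definition 2.1.** An operator $F$ is *pseudomonotone* if $\langle y-x,Fx\rangle\ge0$ implies $\langle y-x,Fy\rangle\ge0$. A mapping $T$ is *quasi-$\phi$-nonexpansive* if $\operatorname{Fix}T\ne\emptyset$ and $\phi(a,Tx)\le\phi(a,x)$ for all $a\in\operatorname{Fix}T$ and $x\in E$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

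**Lemma 2.3** (Minty; see [10, Lemma 2.10]). *For continuous pseudomonotone $F$, the set $VI(C,F)$ equals $\{x\in C:\langle y-x,Fy\rangle\ge0\ \forall y\in C\}$.*

**Lemma 2.4** ([24]). *If $b_n\ge0$ and $b_{n+1}\le(1-\psi_n)b_n+\psi_n\sigma_n$, where $\psi_n\in[0,1]$, $\sum\psi_n=\infty$ and $\sigma_n\to0$, then $b_n\to0$.*

**Definition 2.2.** Put $K=K(E)=\sup_{x\ne y}\phi(x,y)/\phi(y,x)\in[1,\infty]$.

**Remark 2.1.** We have $K(L_p)<\infty$ for $1<p\le2$. On the unit sphere, $\phi$ is $2/p$ times the Bregman distance of $\|\cdot\|_p^p$, which is symmetric up to a constant [11]. For unit vectors $x,y$ and $s,t\ge0$, we have $\phi(sx,ty)=(s-t)^2+st\,\phi(x,y)$, so the bound extends to all vectors.

For the next two lemmas, given $x\neq y$, put $y_s=J^{-1}(Jy+s(Jx-Jy))$ and $g(s)=\phi(y,y_s)$. The function $g$ is convex and nonnegative, $g(0)=0$, and $g'(s)=2\langle y_s-y,Jx-Jy\rangle$. By (2.2) and (2.1),
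$$sg'(s)=\phi(y,y_s)+\phi(y_s,y),\qquad\phi(y_\sigma,y_s)=g(s)-g(\sigma)-(s-\sigma)g'(\sigma).\tag{2.7}$$

**Lemma 2.5.** *Suppose $K<\infty$, and put $\chi(\theta)=(1+\theta)((1+\theta)^K-1)$.*

(a) *For all $x,y,z$, we have $\phi(x,z)\le2K(\phi(x,y)+\phi(z,y))$.*

(b) *If $\theta\ge0$ and $Jv=Jx+\theta(Jx-Jy)$, then $\theta\phi(x,y)+\phi(x,v)\le\chi(\theta)\phi(y,x)$.*

**Proof.** (a) Let $f(s)=\phi(z+s(x-z),z)$. By (2.2), $sf'(s)\ge(1+1/K)f(s)$, so $f(1/2)\le2^{-1-1/K}f(1)$. The functions $\phi(\cdot,z)$ and $\phi(\cdot,y)$ differ by an affine function. Therefore
$$f(1)-2f(1/2)=\phi(x,y)+\phi(z,y)-2\phi\big(\tfrac{x+z}2,y\big).$$
The claim follows since $1-2^{-1/K}\ge1/(2K)$.

(b) By (2.7), $sg'(s)\le(1+K)g(s)$. Hence $\phi(y,v)=g(1+\theta)\le(1+\theta)^{1+K}\phi(y,x)$. Now apply (2.4) with $a=y$. □

**Lemma 2.6.** *Suppose $K=\infty$. For every $\Theta>0$ there are $a\in E$ and $d\in E^*\setminus\{0\}$ such that*
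$$\phi(a,J^{-1}(Ja-\Theta d))\le\phi(a,J^{-1}(Ja+d)).$$

**Proof.** Let $\varepsilon=1/(2\Theta+1)$ and $\sigma=1-\varepsilon$. By (2.7) we can choose $x\ne y$ with $\varepsilon g'(1)\ge(2+1/\varepsilon)g(1)$. Put $a=y_\sigma$ and $d=2\varepsilon(Jx-Jy)$. The two points to be compared are then $y_0$ and $y_{1+\varepsilon}$. Convexity gives $g'(\sigma)\le g(1)/\varepsilon$ and $g(1+\varepsilon)\ge g(\sigma)+\varepsilon g'(1)$. Thus (2.7) yields
$$\phi(a,y_0)\le g(1)/\varepsilon\le\varepsilon g'(1)-2g(1)\le\phi(a,y_{1+\varepsilon}).\qquad\square$$

**Lemma 2.7.** *Fix $a\in E$ and let $\Lambda(x)=\log(1+\phi(a,x))$. For every $\varepsilon>0$ there is $\ell>0$ such that*
$$|\Lambda(x)-\Lambda(y)|\le\varepsilon+\ell\|x-y\|,\quad\forall\,x,y\in E.$$

**Proof.** Let $\omega$ be the modulus of continuity of $J$ on the unit ball. Let $\|x-y\|\le r\le1$ and $m=1+\|x\|$. Homogeneity gives $\|Jx-Jy\|\le m\omega(r)$, so
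$$|\phi(a,x)-\phi(a,y)|\le2m\big(r+\|a\|\omega(r)\big).$$
Since $m\le c(1+\phi(a,x))$, the function $\Lambda$ is uniformly continuous on $E$. Subdividing the segment from $x$ to $y$ proves the assertion. □

## 3. Main results

We first reduce the non-inertial steps to one scalar inequality. We then treat backward steps, forward steps, sharpness and constant inertia, in that order.

**Assumption A**

(A1) The space $E$ is as in Section 2, and $C\subset E$ is nonempty, closed and convex. The space $E_2$ is reflexive, smooth and strictly convex, with duality mapping $J_2$. The operator $L:E\to E_2$ is nonzero, bounded and linear. For $1\le i\le N$, the operators $A_i$ on $E$ and $B_i$ on $E_2$ are maximal monotone.

(A2) $F:E\to E^*$ is pseudomonotone, Lipschitz and weakly sequentially continuous.

(A3) $T_1,\dots,T_M:E\to E$ are quasi-$\phi$-nonexpansive, and each $I-T_j$ is demiclosed at zero. We put $T_0=I$.

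(A4) The set $\Gamma$ of points of $VI(C,F)\cap\bigcap_j\operatorname{Fix}T_j$ that solve (1.3) is nonempty.

The set $\Gamma$ is closed and convex. Here we use Lemma 2.3 and the fact that $\operatorname{Fix}T_j=\bigcap_x\{a:\phi(a,T_jx)\le\phi(a,x)\}$ is an intersection of closed half-spaces.

**Condition B**

(B1) $\beta_{n,j}\ge\beta>0$ and $\sum_{j=0}^M\beta_{n,j}=1$.

(B2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(B3) $\Psi_{n,i}$ is a generalized resolvent of $A_i$ and $Q_{n,i}$ is a metric resolvent of $B_i$. Their parameters are bounded away from zero.

**Algorithm 3.1**

**Initialization:** Choose $x_0,x_1,u\in E$, $\lambda_1>0$ and $\mu\in(0,1/\tau)$. For $n\ge1$, perform the following steps.

**Step 1:** Choose $\theta_n\in\mathbb R$ and compute $u_n$ by (1.4).

**Step 2:** Put $t_{n,0}=u_n$. For $i=1,\dots,N$, compute
$$r_{n,i}=(I-Q_{n,i})Lt_{n,i-1},\qquad v_{n,i}=J^{-1}(Jt_{n,i-1}-\gamma_{n,i}L^*J_2r_{n,i}),\qquad t_{n,i}=\Psi_{n,i}v_{n,i}.$$
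Here $\gamma_{n,i}=\|r_{n,i}\|^2/(\tau\|L^*J_2r_{n,i}\|^2)$ if $r_{n,i}\neq0$, and $\gamma_{n,i}=0$ otherwise. Put $t_n=t_{n,N}$.

**Step 3:** Compute $y_n=\Pi_CJ^{-1}(Jt_n-\lambda_nFt_n)$ and $z_n=J^{-1}(Jy_n-\lambda_n(Fy_n-Ft_n))$.

**Step 4:** Compute $w_n=J^{-1}\big(\sum_{j=0}^M\beta_{n,j}JT_jz_n\big)$.

**Step 5:** Compute $x_{n+1}=J^{-1}(\alpha_nJu+(1-\alpha_n)Jw_n)$. Put $\lambda_{n+1}=\min\{\lambda_n,\mu\|y_n-t_n\|/\|Fy_n-Ft_n\|\}$, with $\lambda_{n+1}=\lambda_n$ if $Fy_n=Ft_n$.

This is the method of [10] with a signed inertial coefficient, a definite choice of $\gamma_{n,i}$, and the pairs $(A_i,B_i)$ processed successively. Assumption (A3) records the properties of $T_j$ used in the proof there.

Assumption A and Condition B are in force from now on. We write
$$\bar x=\Pi_\Gamma u,\qquad V_n=\phi(\bar x,x_n),\qquad U_n=\phi(\bar x,u_n),\qquad\delta_n=V_n-V_{n-1}.$$
By (2.5), $V_n\to0$ implies $x_n\to\bar x$. With $\nu=(1+\tau^2\mu^2)/2<1$, define
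$$R_n=\sum_{i=1}^N\big(\gamma_{n,i}\|r_{n,i}\|^2+\phi(t_{n,i},v_{n,i})\big)+(1-\nu)\phi(y_n,t_n)+\sum_{j=0}^M\beta_{n,j}\phi(w_n,T_jz_n)+\phi(x_{n+1},w_n).$$

**Lemma 3.1.** *For any choice of the $\theta_n$, there are $s_n\ge0$ with $s_n\to0$ such that, for all large $n$,*
$$V_{n+1}\le(1-\alpha_n)U_n-\tfrac14R_n+\alpha_ns_n.\tag{3.1}$$
*Also, for large $n$, any two consecutive points $\xi,\xi'$ of the chain*
$$u_n,\ v_{n,1},\ t_{n,1},\ \dots,\ v_{n,N},\ t_{n,N},\ y_n,\ z_n,\ w_n,\ x_{n+1}\tag{3.2}$$
*satisfy $\min\{\phi(\xi,\xi'),\phi(\xi',\xi)\}\le c_0R_n$, where $c_0=\max\{1/(1-\nu),1/\beta\}$.*

**Proof.** Consider one substep of Step 2, with input $t$, and omit the indices. Monotonicity of $B$ gives $\langle QLt-L\bar x,J_2r\rangle\ge0$. Hence $\langle t-\bar x,L^*J_2r\rangle\ge\|r\|^2$, which also shows that $\gamma$ is well defined. By (2.5), $\phi(t,v)\le\gamma\|r\|^2$. Thus (2.1) and Lemma 2.2 give
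$$\phi(\bar x,\Psi v)+\phi(\Psi v,v)\le\phi(\bar x,v)\le\phi(\bar x,t)-\gamma\|r\|^2.$$
Note also that $\gamma\|r\|^2\ge\|r\|^2/(\tau\|L\|^2)$.

Since $F$ is Lipschitz, $\lambda_n$ decreases to a positive limit. So for large $n$, (2.5) gives
$$\phi(y_n,z_n)\le\tau^2\mu^2(\lambda_n/\lambda_{n+1})^2\phi(y_n,t_n)\le\nu\phi(y_n,t_n).$$
By (2.1),
$$\phi(\bar x,z_n)-\phi(\bar x,t_n)=\phi(y_n,z_n)-\phi(y_n,t_n)+2\langle\bar x-y_n,(Jt_n-\lambda_nFt_n-Jy_n)+\lambda_nFy_n\rangle.$$
The last term is nonpositive by Lemma 2.2 and pseudomonotonicity. These estimates and the definition of $R_n$ prove the assertion about (3.2).

Applying (2.3) to Steps 4 and 5 and combining the estimates, we obtain
$$V_{n+1}\le(1-\alpha_n)(U_n-R_n)+\alpha_n\sigma_n,\qquad\sigma_n=\phi(\bar x,u)-\phi(x_{n+1},u).$$
Once $\alpha_n\le1/2$, inequality (3.1) holds with $s_n=(\sigma_n-R_n/(4\alpha_n))^+$.

Suppose that $s_n\ge\eta>0$ along a subsequence. Along it,
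$$\phi(x_{n+1},u)\le\phi(\bar x,u)-\eta,\qquad R_n\le4\alpha_n\phi(\bar x,u)\to0.$$
Passing to a further subsequence, we have $x_{n+1}\rightharpoonup\hat x$. By (2.5), the diameter of the chain (3.2) tends to zero, so all its points converge weakly to $\hat x$. Moreover, $r_{n,i}\to0$, $Jv_{n,i}-Jt_{n,i}\to0$ and $z_n-T_jz_n\to0$. The graphs of maximal monotone operators are closed under weak–strong limits. Hence (B3) and (A3) show that $\hat x$ solves (1.3) and is fixed by every $T_j$.

We have $\hat x\in C$, and Lemma 2.2 gives $\liminf\langle y-y_n,Fy_n\rangle\ge0$ for each $y\in C$. If $F\hat x=0$, then $\hat x\in VI(C,F)$. Otherwise, choose $e$ with $\langle e,F\hat x\rangle>0$. For each $\varepsilon>0$, weak continuity gives $\langle y+\varepsilon e-y_n,Fy_n\rangle\ge0$ eventually. Pseudomonotonicity then gives $\langle y+\varepsilon e-\hat x,F(y+\varepsilon e)\rangle\ge0$. Letting $\varepsilon\to0$ and using Lemma 2.3, we again get $\hat x\in VI(C,F)$.

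Thus $\hat x\in\Gamma$. Weak lower semicontinuity gives $\phi(\hat x,u)\le\phi(\bar x,u)-\eta$, contrary to the definition of $\bar x$. □

**Lemma 3.2.** *Suppose that (R) holds. Then the following estimates hold for all large $n$.*

(a) *If $E$ is $p$-uniformly smooth, then $\|Ju_n-Jx_n\|^2\le c\rho_n^{2(p-1)}(1+V_n)$.*

(b) *If $\theta_n\ge0$, then $U_n\le V_n+\theta_n\delta_n^++\phi(x_n,u_n)+c\rho_n(1+V_n)$.*

(c) *If $\theta_n\ge0$ and $K<\infty$, then $\phi(x_n,u_n)\le c\rho_n(1+V_n)$.*

**Proof.** Put $m_n=1+\|x_n\|$, so that $m_n^2\le c(1+V_n)$. By (2.1),
$$U_n=V_n+2\langle x_n-\bar x,Ju_n-Jx_n\rangle+\phi(x_n,u_n).\tag{3.3}$$

**Case I.** Suppose $\|x_n-x_{n-1}\|>2m_n$. Then
$$\|Jx_n-Jx_{n-1}\|\le\|x_n\|+\|x_{n-1}\|\le2\|x_n-x_{n-1}\|,$$
so $\|Ju_n-Jx_n\|\le2\rho_n$. All three estimates follow from (2.5) and (3.3).

**Case II.** Suppose $\|x_n-x_{n-1}\|\le2m_n$, so that $\|x_n\|+\|x_{n-1}\|\le4m_n$. By (2.6),
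$$\|Ju_n-Jx_n\|\le c\,\theta^{2-p}\rho_n^{p-1}m_n,$$
which gives (a). For $\theta_n\ge0$, identity (2.2) gives
$$\theta_n\big(\phi(x_n,x_{n-1})+\phi(x_{n-1},x_n)\big)\le8\rho_nm_n.$$
Now (b) follows from (2.4). Part (c) follows from Lemma 2.5(b), since $\chi(\theta_n)\le c\theta_n$ on $[0,\theta]$. □

**Theorem 3.1.** *The sequence $\{x_n\}$ converges strongly to $\Pi_\Gamma u$ in each of the following cases.*

(i) *$\theta_n\in[-\theta,0]$, and either $\theta<1$, or $\theta=1$ and $\{\alpha_n\}$ is nonincreasing. Rule (R) is not required.*

(ii) *$E$ is $p$-uniformly smooth, (R) holds and $\rho_n^{p-1}/\alpha_n\to0$. The signs of the $\theta_n$ are arbitrary.*

**Proof.** (i) Fix $\eta>0$, and put $a_n=(V_n-\eta)^+$ and $M_n=\max\{a_n,a_{n-1}\}$. For large $n$, (2.3) and (3.1) give
$$a_{n+1}\le(1-\alpha_n)\big((1-|\theta_n|)a_n+|\theta_n|a_{n-1}\big).$$
Hence $M_n$ is eventually nonincreasing, and
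$$a_{n+1}\le(1-\alpha_n)M_n,\qquad a_{n+2}\le(1-\alpha_{n+1})\big(1-(1-\theta)\alpha_n\big)M_n.$$
Thus $M_{n+2}\le(1-\pi_n)M_n$, where $\pi_n=(1-\theta)\alpha_n$ if $\theta<1$ and $\pi_n=\alpha_{n+1}$ in the other case. Since $\sum\pi_n=\infty$, we get $M_n\to0$. As $\eta$ is arbitrary, $V_n\to0$.

(ii) By (3.3), (2.5) and Lemma 3.2(a), we have $U_n\le V_n+c\rho_n^{p-1}(1+V_n)$. Therefore $V_{n+1}\le(1-\alpha_n/2)V_n+o(\alpha_n)$, and Lemma 2.4 applies. □

For forward steps, a much weaker hypothesis suffices.

**Theorem 3.2.** *Let $\theta_n\ge0$ satisfy (R), with any $\theta>0$. Suppose that one of the following holds:*

(i) *$K(E)<\infty$;*

(ii) *$E$ is $p$-uniformly smooth and $\rho_n^{2(p-1)}/\alpha_n\to0$.*

*Then $\{x_n\}$ converges strongly to $\Pi_\Gamma u$. The condition on $\rho_n$ in (ii) is automatic when $p\ge3/2$.*

**Proof.** In either case, Lemma 3.2, (2.5) and (3.1) give numbers $\epsilon_n\to0$ such that, for large $n$,
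$$\delta_{n+1}\le\theta_n\delta_n^+-\alpha_nV_n+\epsilon_n\alpha_n(1+V_n).\tag{3.4}$$
Put $\Lambda_n=\log(1+V_n)$. Concavity of the logarithm gives
$$\frac{\delta_n}{1+V_n}\le\Lambda_n-\Lambda_{n-1},\qquad\Lambda_{n+1}-\Lambda_n\le\frac{\delta_{n+1}}{1+V_n}.\tag{3.5}$$

Fix $\eta\in(0,1)$ and $\varepsilon>0$, and take $\ell$ from Lemma 2.7 with $a=\bar x$. By (3.4), (3.5) and (R),
$$\Lambda_{n+1}-\Lambda_n\le\theta\varepsilon+\ell\rho_n+\epsilon_n\alpha_n.$$
We can therefore choose $n_0$ so that, for $n\ge n_0$,
$$\Lambda_{n+1}-\Lambda_n\le(\theta+1)\varepsilon,\qquad8\ell\rho_n\le\eta\alpha_n,\tag{3.6}$$
$$V_n\ge\eta\ \Longrightarrow\ \delta_{n+1}\le\theta_n\delta_n^+-\tfrac\eta4\alpha_n(1+V_n).\tag{3.7}$$

Call $n\ge n_0$ *ascending* if $V_n\ge\eta$ and $\delta_{n+1}>0$. At such an index, (3.7) and (3.5) imply $\delta_n>0$, $\theta_n>0$ and
$$\alpha_n\le\frac4\eta\,\theta_n(\Lambda_n-\Lambda_{n-1}).\tag{3.8}$$
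Together with (R) and (3.6), this gives
$$\|x_n-x_{n-1}\|\le\frac{\rho_n}{\theta_n}\le\frac{\Lambda_n-\Lambda_{n-1}}{2\ell}.$$
If $m+1,\dots,k$ are all ascending, we sum this estimate and apply Lemma 2.7 to $x_m,x_k$. We get $\Lambda_k-\Lambda_m\le\varepsilon+\frac12(\Lambda_k-\Lambda_m)$, that is,
$$\Lambda_k-\Lambda_m\le2\varepsilon.\tag{3.9}$$

We claim that $V_m<\eta$ for some $m\ge n_0$. Suppose not. If every $n\ge n_0$ were ascending, (3.8) and (3.9) would give $\sum\alpha_n<\infty$. So $\delta_{n+1}\le0$ for some $n\ge n_0$. Induction in (3.7) then gives $\delta_{k+1}\le-\eta\alpha_k/4$ for all $k>n$. This is impossible, since $V_k\ge0$ and $\sum\alpha_k=\infty$.

Fix such an $m$. We next show that
$$\Lambda_k\le\log(1+\eta)+(\theta+3)\varepsilon,\quad\forall\,k\ge m.\tag{3.10}$$
Let $k$ be the first index at which (3.10) fails. Then $\delta_k>0$. Let $m'$ be the last index in $[m,k)$ with $V_{m'}<\eta$. An ascending index $n$ satisfies $\delta_n>0$, so backward induction shows that all indices strictly between $m'$ and $k$ are ascending. By (3.9) and (3.6), $\Lambda_k\le\Lambda_{m'}+(\theta+3)\varepsilon$, a contradiction.

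Since $\eta$ and $\varepsilon$ are arbitrary, (3.10) gives $V_n\to0$. □

Our counterexamples use *basic problems*. These have $E_2=E$, $L=I$, $N=M=1$, $A_1=B_1=0$, $F=0$ and $\beta_{n,0}=\beta_{n,1}=1/2$. Writing $T=T_1$, we then have
$$\Gamma=C\cap\operatorname{Fix}T,\qquad z_n=\Pi_Cu_n,\qquad Jw_n=\tfrac12(Jz_n+JTz_n).$$

Let $1<p<2$ and $q=p/(p-1)$. Let $D_p$ be $\mathbb R^3$ with
$$\|a\|=\begin{cases}\big((a_1^2+a_2^2)^{p/2}+|a_3|^p\big)^{1/p},&a_1a_2\ge0,\\[2pt]\big(|a_1|^p+|a_2|^p+|a_3|^p\big)^{1/p},&a_1a_2\le0.\end{cases}\tag{3.11}$$

**Lemma 3.3.** *The space $D_p$ is 2-uniformly convex and $p$-uniformly smooth. Its duality mapping preserves the signs of the coordinates. The points $X(\xi,\zeta)=J^{-1}(1,\xi,\zeta)$ satisfy*
$$\|X(\xi,\zeta)\|^2\ge1+\xi^2\quad(\xi\ge0),\qquad\|X(\xi,\zeta)\|^2\le1+|\xi|^q+|\zeta|^q\quad(\xi\le0),\tag{3.12}$$
$$\|X(\xi,\zeta)-X(0,0)\|\le2\big(|\xi|^{q-1}+|\zeta|^{q-1}\big)\quad(-1\le\xi\le0,\ |\zeta|\le1).\tag{3.13}$$

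**Proof.** Each formula in (3.11) defines a space isometric to a subspace of $L_p$. Their duality mappings are therefore strongly monotone and satisfy (2.6). The two norms, and also their duality mappings, agree where $a_1a_2=0$. Thus $\|\cdot\|^2$ is continuously differentiable.

Every segment splits into at most three pieces, each lying in one of the two regions. Adding the estimates on the pieces shows that the gradient of $\|\cdot\|^2$ is strongly monotone and satisfies (2.6). So (3.11) is a norm with the stated convexity and smoothness.

Both duality mappings preserve signs. Hence the dual norm is (3.11) with $q$ in place of $p$, which gives (3.12). For $\xi\le0$,
$$X(\xi,\zeta)=(1+|\xi|^q+|\zeta|^q)^{2/q-1}\big(1,-|\xi|^{q-1},|\zeta|^{q-1}\operatorname{sgn}\zeta\big).$$
The scalar factor lies in $[1-|\xi|^q-|\zeta|^q,1]$, which gives (3.13). □

**Theorem 3.3.** *Let $\alpha_n=1/(n+1)$ and $\rho_n=(n+1)^{-b}$, with $b>1$.*

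(i) *Let $1<p<2$, $\theta>1$ and $b\le1/(p-1)$. There are a basic problem in $\ell_p^2$, initial data and coefficients $\theta_n\le0$ satisfying (R) for which $\{x_n\}$ converges to a point different from $\Pi_\Gamma u$.*

(ii) *Let $1<p<3/2$, $\theta>0$ and $b\le1/(2p-2)$. There are a basic problem in $D_p$ and initial data for which the constant choice $\theta_n=\theta$ satisfies (R) and $\{x_n\}$ converges to a point different from $\Pi_\Gamma u$.*

**Proof.** (i) We may assume $\theta\le2$. Take $C=E$ and $T=I$, so that $\Pi_\Gamma u=u$. Put
$$Ju=(1,\xi^*),\quad\xi^*=\frac{\theta-1}{12},\qquad Jx_0=(1,0),\qquad Jx_1=\Big(1,\frac1{12}\Big).$$
Then $Jx_n=(1,\xi_n)$, where
$$(n+1)\xi_{n+1}=\xi^*+n\big(\xi_n+\theta_n(\xi_n-\xi_{n-1})\big).\tag{3.14}$$
Choose $\theta_n=-\theta$ for odd $n$, and $\theta_n=-(2-\theta)(n-1)/n$ for even $n$. Substitution in (3.14) shows that
$$\xi_n=\frac1{12n}\quad(n\text{ odd}),\qquad\xi_n=0\quad(n\text{ even}).$$
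The odd member of $\{n-1,n\}$ is at least $(n+1)/3$. The computation giving (3.13) therefore yields
$$|\theta_n|\,\|x_n-x_{n-1}\|\le4\big(4(n+1)\big)^{-(q-1)}\le\rho_n,$$
since $1<b\le q-1$. Thus (R) holds, but $x_n\to(1,0)\ne u$.

(ii) Let $\varepsilon>0$ be small. The constants $c$ below depend only on $p$ and $\theta$. Put
$$o=X(0,0),\qquad u=X(0,\varepsilon^3),\qquad C=\{a:a_2\ge0\}.$$
Let $S$ be the segment joining $o$ and $u$. Its points satisfy $a_2=0$ and $|a_3|\le1$.

For even $n\ge0$, set $f_n=\varepsilon/\sqrt{n+1}$ and $h_n=\varepsilon^3/\max\{n,1\}$, and define
$$x_n=X(0,h_n),\qquad x_{n+1}=X\Big(-f_n,\frac{\theta h_n}{1+\theta}\Big).\tag{3.15}$$
We construct $T$ with $\operatorname{Fix}T=S$ so that (3.15) is the orbit of the algorithm.

For odd $n$, formula (1.4) gives $u_n=X(-(1+\theta)f_{n-1},0)$. By Lemma 2.2, $\Pi_Cu_n=o$. So $w_n=o$, and Step 5 produces $X(0,\varepsilon^3/(n+1))$, as required.

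For even $n\ge2$, formula (1.4) gives $u_n=X(\xi_n,\zeta_n)\in C$, with
$$\xi_n=\theta f_{n-2},\qquad\zeta_n=(1+\theta)h_n-\frac{\theta^2}{1+\theta}h_{n-2}.$$
These points are distinct, lie outside $S$ and converge to $o$. Define $T$ on them by
$$JTu_n=\frac{2(Jx_{n+1}-\alpha_nJu)}{1-\alpha_n}-Ju_n=:(1,\xi_n',\zeta_n'),$$
and put $T=\Pi_S$ everywhere else. Steps 4 and 5 then produce the point $x_{n+1}$ of (3.15). Moreover,
$$\xi_n\ge\frac{\theta\varepsilon}{\sqrt n},\qquad-\frac{c\varepsilon}{\sqrt n}\le\xi_n'<0,\qquad|\zeta_n|+|\zeta_n'|\le\frac{c\varepsilon^3}n.$$
For $a\in S$, (3.12) gives
$$\begin{aligned}\phi(a,Tu_n)-\phi(a,u_n)&=\|Tu_n\|^2-\|u_n\|^2-2a_3(\zeta_n'-\zeta_n)\\&\le\frac{c\varepsilon^q+c\varepsilon^3-\theta^2\varepsilon^2}{n}.\end{aligned}$$
This is negative for all even $n\ge2$ when $\varepsilon$ is small. Hence $T$ is quasi-$\phi$-nonexpansive and $\Gamma=\operatorname{Fix}T=S$.

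To check demiclosedness, let $a^k\to a$ and $a^k-Ta^k\to0$. If infinitely many $a^k$ differ from all the even-indexed $u_n$, then $Ta^k\in S$ for those $k$, so $a\in S$. Otherwise, $a^k$ eventually runs through points $u_n$ whose indices tend to infinity, so $a=o\in S$.

Finally, (3.13) gives
$$\theta\|x_n-x_{n-1}\|\le c\,\varepsilon^{q-1}(n+1)^{-(q-1)/2}\le\rho_n$$
for small $\varepsilon$, because $b\le(q-1)/2$. Thus (R) holds, but $x_n\to o\ne u=\Pi_\Gamma u$. □

**Remark 3.1.** In part (i) all operators are zero or the identity. The example therefore meets every hypothesis of [10, Theorem 3.1], and the two algorithms coincide on it. It uses the freedom, granted in [10], to choose $|\theta_n|$ below its largest permitted value. In part (ii) the coefficient takes its largest permitted value at every step. The mappings $T$ in part (ii) and in the next theorem satisfy (A3) but are not continuous.

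We now turn to the second question.

**Theorem 3.4.** *Let $\theta_n=\theta>0$ for all $n$, with no rule imposed.*

(i) *If $K(E)<\infty$, there is $\theta_0>0$, depending only on $K,N,\beta$ and $\tau\mu$, such that $x_n\to\Pi_\Gamma u$ whenever $\theta\le\theta_0$.*

(ii) *If $K(E)=\infty$, then for every $\theta>0$ there are a basic problem in $E$ and initial data for which $\{x_n\}$ does not converge, for any weights $\alpha_n\le1/2$.*

**Proof.** (i) Put $d_n=\phi(x_{n-1},x_n)$ and $\chi=\chi(\theta)$. By (2.4) and Lemma 2.5(b),
$$U_n\le V_n+\theta\delta_n+\chi d_n,\qquad\phi(x_n,u_n)\le\chi d_n.\tag{3.16}$$
Apply Lemma 2.5(a) and the definition of $K$ repeatedly along (3.2). For large $n$ this gives $\phi(x_{n+1},u_n)\le c_1R_n$, where $c_1$ depends only on $K,N,c_0$. One more application gives
$$d_{n+1}\le2K(\chi d_n+c_1R_n).\tag{3.17}$$
Let $\kappa=1/(8Kc_1)$, and choose $\theta_0>0$ such that
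$$(1+2K\kappa)\chi(\theta_0)\le\kappa/2,\qquad2K\theta_0\le\min\{1/2,\kappa\}.$$
Define $W_n=V_n-\theta V_{n-1}+\kappa d_n$. Combining (3.1), (3.16) and (3.17), we obtain
$$W_{n+1}\le W_n-\tfrac\kappa2d_n-\alpha_nU_n+\alpha_ns_n.$$
Lemma 2.5(a) gives $V_{n-1}\le2K(V_n+d_n)$ and $V_n\le2K(U_n+\chi d_n)$. Therefore
$$\tfrac12V_n\le W_n\le2KU_n+(2K\chi+\kappa)d_n.$$
Since $\alpha_n\to0$, for large $n$ we have
$$W_{n+1}\le\Big(1-\frac{\alpha_n}{2K}\Big)W_n+\alpha_ns_n.$$
By Lemma 2.4, $W_n\to0$, and hence $V_n\to0$.

(ii) By Lemma 2.6 and a rescaling of $d$, there are $a\in E$ and $d\ne0$ such that the points $a_s=J^{-1}(Ja+sd)$ satisfy
$$\phi(a,a_{-2-\theta})\le\phi(a,a_{\theta/2}).\tag{3.18}$$
Put $u=a$ and $C=\{x:\langle x-a,d\rangle\ge0\}$. Then $a_s\in C$ for $s\ge0$, and $\Pi_Ca_s=a$ for $s\le0$.

Define $Ta_s=a_{-2-s}$ for $s\in[\theta/2,\theta]$, and $Tx=a$ at all other points. The function $s\mapsto\phi(a,a_s)$ is convex with minimum at zero. So (3.18) shows that $T$ is quasi-$\phi$-nonexpansive, with $\operatorname{Fix}T=\{a\}$. The residual $\|x-Tx\|$ is bounded away from zero on the compact arc $\{a_s:\theta/2\le s\le\theta\}$. Hence $x^k-Tx^k\to0$ forces $x^k\to a$, and (A3) holds.

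Start from $x_0=a$ and $x_1=a_{-1}$. Suppose that $n$ is odd, $x_{n-1}=a$ and $x_n=a_{-l}$ with $l\in[1/2,1]$. Then $z_n=a$, and so $x_{n+1}=a$. Next, $z_{n+1}=u_{n+1}=a_{\theta l}$, which gives $w_{n+1}=a_{-1}$ and $x_{n+2}=a_{-(1-\alpha_{n+1})}$. By induction, the even iterates equal $a$, while the odd iterates stay a positive distance from $a$. □

Call a rule *safe in $E$* if $x_n\to\Pi_\Gamma u$ for all problems satisfying Assumption A, all initial data, all remaining parameters allowed by Algorithm 3.1 and Condition B, and all coefficients permitted by the rule.

**Corollary 3.1.** *Let $1<p\le2$, $\alpha_n=1/(n+1)$ and $\rho_n=(n+1)^{-b}$ with $b>1$. Rule (R) is safe in every 2-uniformly convex, $p$-uniformly smooth space exactly under the following conditions.*

| Direction | Bound $\theta$ | Necessary and sufficient condition |
|---|---|---|
| forward | $\theta>0$ | $b>1/(2p-2)$ |
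| backward | $0<\theta\le1$ | none |
| backward | $\theta>1$ | $b>1/(p-1)$ |

*In particular, the forward rule is safe throughout this class for every $b>1$ if and only if $p\ge3/2$. The backward rule with $\theta>1$ has this property if and only if $p=2$.*

**Proof.** Combine Theorems 3.1, 3.2 and 3.3. □

**Corollary 3.2.** *Let $E$ be an $L_p$ space of dimension at least two, with $1<p<2$. The forward rule (R) is safe for every $\theta>0$ and every $\rho_n=o(\alpha_n)$. For the sequences of Corollary 3.1, the backward rule with $\theta>1$ is safe if and only if $b>1/(p-1)$.*

**Proof.** The first statement follows from Remark 2.1 and Theorem 3.2. For the second, Theorem 3.1(ii) gives sufficiency. On the span of two disjointly supported unit vectors, $J$ acts as it does in $\ell_p^2$. Hence the example of Theorem 3.3(i) gives necessity. □

## 4. Numerical illustration

The values below come from closed formulas and are exact.

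**Example 4.1.** Take $E=\ell_{3/2}^2$, $\theta=3/2$, $\alpha_n=1/(n+1)$ and $\rho_n=1/(n+1)^2$. Use the problem of Theorem 3.3(i), so that $Ju=(1,1/24)$ and $Jx_n=(1,\xi_n)$. Convergence to $\Pi_\Gamma u$ means that $24\xi_n\to1$. Without inertia, (3.14) gives $24\xi_n=1+1/n$. Table 1 compares this with the backward coefficients used in the proof.

**Table 1.** Values of $24\xi_n$.

| $n$ | 1 | 2 | 3 | 100 | 101 | 1001 |
|---|---|---|---|---|---|---|
| No inertia | 2 | 3/2 | 4/3 | 101/100 | 102/101 | 1002/1001 |
| Backward inertia under (R) | 2 | 0 | 2/3 | 0 | 2/101 | 2/1001 |

By Corollary 3.2, every forward choice satisfying the same rule gives $24\xi_n\to1$.

**Example 4.2.** In $D_p$, with $1<p<2$ and $o=X(0,0)$, we have for $s>0$
$$\phi(o,X(s,0))=s^2,\qquad\phi(o,X(-s,0))\le s^q.$$
If $K(D_p)$ were finite, Lemma 2.5(b) with $x=o$, $y=X(-s,0)$ and $\theta=1$ would give $s^2\le K\chi(1)s^q$. This fails for small $s$, so $K(D_p)=\infty$. Thus, for $3/2\le p<2$, the forward rule (R) is safe in $D_p$, although every positive constant inertia without a rule diverges on some problem.

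## 5. Conclusion

When an inertial step is taken in the dual space and controlled in the original norm, its direction matters. For 2-uniformly convex spaces and the method considered here, the customary rule needs smoothness of power type $3/2$ for forward steps, and of power type $2$ for backward steps with $\theta>1$. Both exponents are optimal over the corresponding classes of spaces. In $L_p$, $1<p<2$, the forward rule is always safe, while the backward rule is not. Small constant forward inertia needs no rule exactly when $\phi$ is symmetric up to a constant. We have not characterized the individual spaces in which (R) is safe, and we have not optimized the bound $\theta_0$.

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, Lecture Notes Pure Appl. Math., Dekker, 1996, 178, 15–50.

[2] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., 2001, 9, 3–11.

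[3] H. H. Bauschke, J. Bolte and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res., 2017, 42, 330–348.

[4] C. Byrne, Y. Censor, A. Gibali and S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal., 2012, 13, 759–775.

[5] C. E. Chidume, S. I. Ikechukwu and A. Adamu, *Inertial algorithm for approximating a common fixed point for a countable family of relatively nonexpansive maps*, Fixed Point Theory Appl., 2018, Article 9.

[6] P. L. Combettes and L. E. Glaudin, *Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim., 2017, 27, 2356–2380.

[7] M. M. Day, *Some characterizations of inner-product spaces*, Trans. Amer. Math. Soc., 1947, 62, 320–337.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 1967, 73, 957–961.

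[9] L. O. Jolaoso, Y. Shehu and J. C. Yao, *Strongly convergent inertial proximal point algorithm without on-line rule*, J. Optim. Theory Appl., 2024, 200, 555–584.

[10] A. T. Jude, G. C. Ugwunnadi and B. Ali, *An inertial Tseng's extragradient method for approximating solution of split problems in Banach spaces*, J. Nonlinear Model. Anal., 2025, 7(4), 1383–1415.

[11] S. Kindermann, *A note on the approximate symmetry of Bregman distances*, arXiv:1808.06790.

[12] F. Kohsaka and W. Takahashi, *Strong convergence of an iterative sequence for maximal monotone operators in a Banach space*, Abstr. Appl. Anal., 2004, 239–249.

[13] L. V. Kovalev and D. Maldonado, *Mappings with convex potentials and the quasiconformal Jacobian problem*, Illinois J. Math., 2005, 49, 1039–1060.

[14] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems, 2012, 28, 085004.

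[15] P. E. Maingé, *Convergence theorems for inertial KM-type algorithms*, J. Comput. Appl. Math., 2008, 219, 223–236.

[16] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., 2008, 16, 899–912.

[17] M. Nilsson and P. Giselsson, *The symmetry coefficient of positively homogeneous functions*, arXiv:2504.18296.

[18] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 1964, 4, 1–17.

[19] Y. Shehu, *Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces*, Results Math., 2019, 74, Article 138.

[20] W. Takahashi, *The split common null point problem in Banach spaces*, Arch. Math., 2015, 104, 357–365.

[21] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 2000, 38, 431–446.

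[22] M. O. Uba, *Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings*, arXiv:2606.00528.

[23] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., 1991, 16, 1127–1138.

[24] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc., 2002, 66, 240–256.

[25] Z. B. Xu and G. F. Roach, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl., 1991, 157, 189–210.
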